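# Tight Bounds for Subadditive Optimization over Streams with Inhomogeneous Decays

Claude

*Autonomous unpublished manuscript*

## Abstract

Many subset selection problems, including submodular maximization under any downward-closed constraint, have an optimum that is monotone and subadditive in the data. For these problems, smooth histograms turn insertion-only streaming algorithms into sliding-window algorithms. No comparable tool was known when each element declares its own lifespan on arrival. We determine the cost of such a conversion for every set of lifespans.

For an integer $m\ge2$, let $D$ be the length of the longest increasing sequence of lifespans whose successive gaps, starting from zero, are at least $m,m^2,m^3,\dots$. Our algorithm, ZoomStreaming, turns any insertion-only $c$-approximation into a $(1+\epsilon)c(D+1)$-approximation. Its memory overhead is $m/\epsilon$ times logarithmic factors in the maximum lifespan and the range of values. It needs no advance knowledge of which lifespans will occur.

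Conversely, for every integer $c$ we give an objective that has a polylogarithmic-space insertion-only $c$-approximation, but for which any ratio below $c(D+1)$ needs $\Omega(m/(c(D+1))^2)$ bits, even with randomization. The tradeoff is therefore tight over the class of subadditive objectives, although particular objectives may be easier.

## 1 Introduction

Summarization, coverage and scheduling all ask for a valuable subset of the data that satisfies a constraint. When the data is a stream too large to store, most algorithms assume either that elements stay relevant forever or that they all stay relevant for the same length of time. Zhao et al. (2019) proposed a model that contains both cases, in which each element arrives with its own *lifespan*.

They gave three algorithms for cardinality-constrained submodular maximization in this model, all built from instances of an insertion-only algorithm. BasicStreaming preserves the approximation ratio but runs $L$ instances, where $L$ is the maximum lifespan. HistApprox runs few instances but stores all active data. HistStreaming avoids both costs by letting new instances skip old data, and it has no unconditional guarantee.

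The question behind these algorithms is general: *how much accuracy and memory must be given up to make an insertion-only algorithm respect lifespans?* For sliding windows, smooth histograms provide a conversion that covers all subadditive objectives (Braverman and Ostrovsky 2007; Krauthgamer and Reitblat 2019). Blank et al. (2025) observe that this framework does not appear to extend to arbitrary lifespans, and they ask which problems become harder.

**Motivating Example.** A news site keeps every story for $W$ time steps. An exact insertion-only algorithm then yields a $(2+\epsilon)$-approximation with logarithmic overhead. Now suppose that featured stories are kept for $7W$ steps. Our results give ratio $3+\epsilon$ with polylogarithmic overhead. They also show that no general conversion beats $3$ without an overhead of about $\sqrt W$.

**Overview of Our Approach.** We associate with each set $\Lambda$ of lifespans an explicit sequence $M_1(\Lambda)\ge M_2(\Lambda)\ge\cdots$. An overhead of about $M_r(\Lambda)$ suffices to lose only a factor $(1+\epsilon)r$. Up to logarithmic factors, the same overhead is necessary to lose anything less than $r+1$. The optimal loss thus moves in integer steps as memory shrinks.

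| Lifespans $\Lambda$ | Overhead $M_r(\Lambda)$ for loss $r$ |
|---|---|
| $\{W\}$ (sliding window) | $W$ for $r=1$, and $1$ for $r\ge2$ |
| any $w$ values | $1$ for $r\ge w+1$ |
| $\{W,2W,\dots,wW\}$ | $\lfloor W^{1/w}\rfloor$ for $r=w$ |
| $\{W-\Delta,\dots,W\}$, $1\le\Delta\le W/2$ (window with delays up to $\Delta$) | $\Theta(\Delta^{1/r})$ for $r\ge2$ |
| $\{1,\dots,L\}$ | $\Theta(L^{1/r})$ |

Our contributions are as follows.

- We give a black-box reduction from insertion-only streams to streams with declared lifespans, for all monotone subadditive objectives of bounded range. Its ratio at each time depends only on the lifespans of the elements then active (Theorem 1).
- For the problem of Zhao et al., we obtain HistApprox's factor $1/3-\epsilon$ while storing about $k\sqrt L$ elements, however much data is active (Theorem 2).
- We prove that the general reduction is optimal for every set of lifespans, up to $1+\epsilon$ in the ratio and factors polynomial in $c$, $1/\epsilon$ and $\log L$ in memory (Theorem 3 and Corollary 1). With unrestricted lifespans and polylogarithmic overhead, the optimal loss is $\Theta(\log L/\log\log L)$.

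## 2 Problem Statement

**Data Stream.** Elements arrive one by one. Element $v$ has an integer timestamp $t_v\ge1$, and timestamps are nondecreasing. It declares an initial lifespan $l_v\in\{1,\dots,L\}$, and its *deadline* is $e_v=t_v+l_v$. It is *active* at time $t$ if $t_v\le t<e_v$. Let $\mathcal S_t$ be the sequence of active elements and let $\Lambda_t=\{l_v: v\in\mathcal S_t\}$. Memory is measured between arrivals.

**Subadditive Objective.** A *subadditive objective* is a nonnegative function $F$ on finite streams, zero on the empty stream, such that

1. $F(X)\le F(Y)$ whenever $X$ is a subsequence of $Y$;
2. $F(X\Vert Y)\le F(X)+F(Y)$, where $\Vert$ denotes concatenation.

The goal is to approximate $\mathrm{OPT}_t=F(\mathcal S_t)$ at every time. Throughout, we assume that nonzero values of $F$ are at least $1$, and that $\mathrm{OPT}_t\le\Phi$ for a known $\Phi\ge1$.

The main example is
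$$F(X)=\max\{f(S): S\subseteq X,\ S\in\mathcal I\},$$
where $\mathcal I$ is downward closed and $f$ is nonnegative and submodular with $f(\emptyset)=0$. The function $f$ need not be monotone. Property 2 follows by splitting an optimal set between $X$ and $Y$.

**Base Algorithm.** An insertion-only *$c$-approximation* $\mathcal A$, with $c\ge1$, reports after reading $X$ a value satisfying $F(X)/c\le\mathcal A(X)\le F(X)$. For a selection problem it may also report a feasible subset of that value, in which case our algorithm does so too. We only create, copy, feed and query instances of $\mathcal A$. It is deterministic unless stated otherwise.

**Depth of a Lifespan Set.** All our bounds are expressed through the following quantity.

**Definition 1.** Let $m\ge2$ be an integer. An *$m$-cascade of height $h$* in $\Lambda$ is a sequence $\lambda_1,\dots,\lambda_h\in\Lambda$ such that, with $\lambda_0=0$,
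$$\lambda_j-\lambda_{j-1}\ge m^j\qquad(1\le j\le h).$$
The *depth* $D_m(\Lambda)$ is the greatest height of an $m$-cascade in $\Lambda$. For $r\ge1$, let $M_r(\Lambda)$ be the largest $m$ with $D_m(\Lambda)\ge r$, or $1$ if there is none.

*Remark.* We have $D_m(\Lambda)\le\min\{|\Lambda|,\log_mL\}$. The table in Section 1 follows from the definition and the inequality $m+\dots+m^r\le2m^r$.

## 3 Algorithms

We first solve the problem for one target value $a>0$ and then run several targets in parallel. All proofs appear after the references.

### 3.1 Warm-up: Paying Once for Skipped Data

In terms of deadlines, BasicStreaming keeps an instance for every integer $\kappa$ and feeds it the elements with $e_v\ge\kappa$. We call $\kappa$ a *checkpoint*. If its output reaches $a$, we have a solution of value at least $a$ that remains active until just before time $\kappa$.

Suppose that we keep only multiples of $B$ as checkpoints. When checkpoint $p$ first reaches $a$, we start fresh instances for the integers between $p$ and $p+B$. These instances miss the earlier data. However, everything they miss was read by checkpoint $p$ while its output was below $a$, so it is worth less than $ca$ in total. About $L/B+B$ instances therefore suffice, at the price of one additional term $ca$.

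The refinement can be repeated, and each repetition costs one more term. To be optimal for every $\Lambda$, we must place the checkpoints so that repetitions occur only when the lifespans force them.

### 3.2 ZoomThreshold: Handling One Target

**Basic Idea.** The algorithm keeps a stack of *levels* on nested ranges of deadlines. Each level keeps checkpoints densely near the largest deadline that has landed in its range, and more sparsely farther below it. A wide gap between checkpoints can then arise only if some element landed far above the gap. Several nested gaps require several such elements, and their lifespans form a cascade.

**Algorithm Description.** Let $\nu(\kappa)$ be the largest power of $m$ dividing $\kappa$. Level $i$ consists of

- a *pointer* $p_i$ and an *upper end* $u_i$;
- a set $K_i$ of integer checkpoints in $(p_i,u_i)$, each with an instance of $\mathcal A$.

Its *guard* is $g_i=\min(K_i\cup\{u_i\})$.

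To *open* a level on $(p,u)$ at time $t$, we give it pointer $p$ and upper end $u$, and make every integer in $(\max\{p,t\},u)$ a checkpoint with a fresh instance. Level 1 is opened on $(0,\infty)$ at time $0$. Most of these instances are identical and are stored only once (Lemma 3).

The algorithm also keeps one *record*, consisting of an output of $\mathcal A$ and a *date*. The initial date is $0$. The record is *live* at time $t$ if its date exceeds $t$.

> **Algorithm 1: ZoomThreshold$(a)$**
>
> *At the start of each time step $t$:*
>
> Delete every level $i\ge2$ with $u_i\le t+1$. In each remaining level, delete all checkpoints $\kappa\le t$ except the guard.
>
> *When $v$ arrives, for $i=1,2,\dots$ as long as level $i$ exists:*
>
> 1. **Thin.** If $e_v<u_i$, delete every $\kappa\in K_i\setminus\{g_i\}$ with $e_v-\kappa\ge(m+1)\nu(\kappa)$.
> 2. **Feed.** Feed $v$ to every $\kappa\in K_i$ with $\kappa\le e_v$.
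> 3. **Fire.** If some checkpoint in $K_i$ has output at least $a$:
>    - Set $p_i$ to the largest such checkpoint.
>    - If $p_i$ exceeds the record's date, record this checkpoint's output with date $p_i$.
>    - Delete the checkpoints $\kappa\le p_i$ from $K_i$, and delete all levels after $i$.
>    - If now $g_i-1>\max\{p_i,t\}$, open level $i+1$ on $(p_i,g_i)$.

A level opened in Step 3 processes $v$ as its first element. The largest checkpoint in Step 3 exists even in level 1, where all but finitely many instances have empty input. The loop ends because the ranges after level 1 are finite and strictly shrinking.

**Analysis.** A live record has value at least $a$ and was computed from active elements only. If the record is not live, the levels certify that the active data has little value.

**Lemma 1.** *Let $\mathcal A$ be any deterministic streaming algorithm with output $0$ on the empty stream. Suppose that at time $t$ there are $n$ levels and the record is not live. Then $\mathcal S_t=X_1\Vert\cdots\Vert X_n$, where each $X_i$ is a subsequence of a stream $Y_i$ with $\mathcal A(Y_i)<a$.*

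The next lemma is the central step. It relates the stack to the lifespans, although the algorithm never computes their depth.

**Lemma 2.** *At time $t$ there are at most $1+D_m(\Lambda_t)$ levels.*

**Lemma 3.** *A level can be maintained with at most $(m+1)(1+\lfloor\log_mL\rfloor)+3$ instances and $O(1)$ integers per instance.*

### 3.3 ZoomStreaming: The General Reduction

**Algorithm Description.** Run ZoomThreshold for $a=(1+\epsilon)^j/c$, $j=0,1,\dots$, up to and including the first target above $\Phi$. Return the best live record, or $0$ if none is live.

**Analysis.** The three lemmas give our main upper bound.

**Theorem 1.** *Let $F$ be a subadditive objective with nonzero values at least $1$ and $\mathrm{OPT}_t\le\Phi$, and let $\mathcal A$ be an insertion-only $c$-approximation. For every integer $m\ge2$ and $0<\epsilon\le1$, ZoomStreaming returns at every time $t$ a value $V_t$ with*
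$$\frac{\mathrm{OPT}_t}{(1+\epsilon)\,c\,(1+D_m(\Lambda_t))}\le V_t\le\mathrm{OPT}_t.$$
*It keeps*
$$O\big(m\,(1+\log_mL)^2\,\epsilon^{-1}\log(2c\Phi)\big)$$
*instances, and performs at most this many feed and copy operations per arrival.*

*If $\mathcal A$ is randomized and errs on each fixed input with probability at most $\delta$, then on any fixed stream of $N$ elements the guarantee holds at all times with probability at least $1-N^3\delta$.*

For example, one may take $c=4p$ for monotone submodular maximization over a $p$-matchoid (Chekuri, Gupta, and Quanrud 2015), or $c=2$ for selecting a largest set of disjoint intervals (Emek, Halldórsson, and Rosén 2012).

Under a cardinality constraint the pieces in Lemma 1 share one budget, which improves the ratio.

**Theorem 2.** *Consider maximizing a normalized monotone submodular $f$ subject to $|S|\le k$, with nonzero values at least $1$ and $\mathrm{OPT}_t\le\Phi$. A deterministic algorithm maintains an active solution of value at least*
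$$\frac{\mathrm{OPT}_t}{(1+\epsilon)(2+D_m(\Lambda_t))}.$$
*It makes $Q=O(m(1+\log_mL)^2\epsilon^{-1}\log(2\Phi))$ oracle calls per arrival and stores $O(kQ)$ elements.*

*Remark.* For $L\ge2$ and $m=\lceil\sqrt L\rceil$, the depth is at most $1$, so the factor is at least $1/3-\epsilon$. We do not claim that Theorem 2 is optimal for this particular problem.

## 4 Lower Bound

### 4.1 A Hard Objective

An integer interval $[x,y)\subseteq[1,2L^3)$ is *aligned* if its length is positive and at most the largest power of two dividing $x$. For an integer $c\ge1$, an element is a pair $(I,\sigma)$. Here $I$ is an aligned interval, and the *label* $\sigma$ is a nonempty string of length at most $c$ over $\{0,\dots,L-1\}$.

Let $k=\lfloor\log_2L\rfloor+1$. A set of elements is feasible if

- it uses at most $k$ distinct intervals, and these are pairwise disjoint;
- of any two labels attached to the same interval, one is a prefix of the other.

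Let $F_{L,c}(X)$ be the largest size of a feasible subset of $X$. This maximizes a linear function under a downward-closed constraint, so it is a subadditive objective, with $\Phi=ck$. For $c=1$ it is interval selection with budget $k$.

**Lemma 4.** *For $L\ge2$, the objective $F_{L,c}$ has a deterministic insertion-only $c$-approximation that uses $O(c\log^3L)$ bits.*

### 4.2 Results

**Theorem 3.** *Let $2\le m\le L$, and let a nonempty set $\Lambda\subseteq\{1,\dots,L\}$ contain an $m$-cascade of height $h$. Suppose that an algorithm approximates $F_{L,c}(\mathcal S_t)$ within a ratio less than $c(h+1)$, with probability at least $2/3$ for each time $t$ and each stream with lifespans in $\Lambda$. Then it uses at least*
$$\frac{m}{13\,c^2(h+1)^2}$$
*bits. This holds even if it knows $\Lambda$ and has free access to the clock and to a random tape.*

Taking $m=M_r(\Lambda)+1$ in Theorem 1, and $m=M_r(\Lambda)$ and $h=r$ in Theorem 3, gives the characterization.

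**Corollary 1.** *Let $\Lambda\subseteq\{1,\dots,L\}$ and let $r,c$ be positive integers. On streams with lifespans in $\Lambda$:*

1. *Every objective as in Theorem 1 has a $(1+\epsilon)cr$-approximation that uses $O(M_r(\Lambda)\,\epsilon^{-1}\log(2c\Phi)\log^2(2L))$ instances of its insertion-only $c$-approximation.*
2. *If $M_r(\Lambda)\ge2$, every ratio below $c(r+1)$ for $F_{L,c}$ requires $\Omega(M_r(\Lambda)/(cr)^2)$ bits, although one insertion-only instance takes $O(c\log^3L)$ bits.*

*Remark.* Taking $\Lambda=\{1,\dots,L\}$ has three consequences.

- BasicStreaming is essentially optimal among general reductions that lose less than a factor $2$.
- With polylogarithmic overhead, the optimal loss is $\Theta(\log L/\log\log L)$. A constant guarantee for a method such as HistStreaming therefore cannot follow from subadditivity and the base algorithm's ratio alone.
- For $c=1$, our hard streams contain at most $k$ disjoint intervals, so the budget plays no role. Ordinary interval selection thus has no $o(\log L/\log\log L)$-approximation in space $\alpha\cdot\operatorname{polylog}L$, where $\alpha$ is the largest number of disjoint intervals in the stream. Sliding windows admit a constant ratio in such space (Alexandru and Konrad 2024).

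## 5 Related Work

**Streaming Submodular Optimization.** The threshold rule in Theorem 2 comes from SieveStreaming (Badanidiyuru et al. 2014). Chen, Nguyen, and Zhang (2016) and Epasto et al. (2017) treat sliding windows. The latter obtain $1/3-\epsilon$ by letting two pieces of the stream share the budget, and Theorem 2 applies that idea to more pieces. Indexing instances by lifespan, copying them, and skipping old data are ideas of Zhao et al. (2019).

**General Reductions.** Krauthgamer and Reitblat (2019) extend smooth histograms to subadditive functions. They turn ratio $c$ into $(2+\epsilon)c^2$, or into $(2+\epsilon)c$ under an additional assumption on the base algorithm. This is the setting $|\Lambda|=1$ of Theorem 1.

Out-of-order windows and correlated aggregates have been handled by refining dyadic ranges when a threshold is crossed (Cormode, Korn, and Tirthapura 2008; Tirthapura and Woodruff 2012). Our warm-up is in that spirit, but those methods use additivity or smoothness together with mergeable summaries. Peng and Rubinstein (2023) give a reduction for known deletion orders that controls update time and stores the active data.

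**Streaming Models.** Blank et al. (2025) study declared lifespans under the name *expiration streams*, with algorithms for counting, sampling, diameter and $k$-center. Moretti et al. (2026) also study $k$-center with lifetimes.

**Lower Bounds.** Nested stacks of intervals appear in Emek, Halldórsson, and Rosén (2012). Dark, Diddapur, and Konrad (2023) use such stacks to rule out constant ratios in the presence of weights or explicit deletions. Alexandru and Konrad (2024) let part of a stack expire, which is the idea behind the case $h=c=1$ of Theorem 3. Our hybrid argument is the usual one for the chained index problem (Cormode, Dark, and Konrad 2019; Feldman et al. 2020). What we add is a schedule that realizes the nesting with any cascade, on an objective that remains easy for insertion-only algorithms.

## 6 Conclusion

For subadditive objectives as a class, the cost of inhomogeneous decay is governed by the depth of the lifespan set. ZoomStreaming attains the optimal tradeoff, up to $1+\epsilon$ in the ratio and logarithmic factors in memory for fixed $c$ and $\epsilon$, without knowing that set. Any substantial improvement for a particular objective must use structure beyond subadditivity.

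## Proof of Lemma 1

We first note two invariants that hold between operations.

**(I1)** Level $i+1$ exists if and only if $g_i-1>\max\{p_i,t\}$. If it exists, it was opened at the most recent firing of level $i$, and $u_{i+1}=g_i$ and $p_{i+1}\ge p_i$.

Indeed, a newly opened level has $g_i=\max\{p_i,t\}+1$. Its pointer and guard change only when it fires, and the pointer only increases. A firing rebuilds the later levels according to (I1). When time advances, exactly the levels for which the condition has become false are deleted. They form a suffix of the stack because the upper ends are nonincreasing.

**(I2)** A checkpoint $\kappa\in K_i$ has read exactly the elements with deadline at least $\kappa$, from the first element of level $i$ onward. Its output is below $a$.

This follows from Steps 2 and 3.

Every pointer is $0$ or a checkpoint that has fired, so it is at most the record's date. Since the record is not live, $p_i\le t$ for all $i$.

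Cut the stream immediately before the first element of each of the levels $2,\dots,n$. This gives $n$ consecutive segments, some possibly empty. Let $X_i$ consist of the active elements in segment $i$.

For $i<n$, level $i+1$ was opened when checkpoint $p_i$ fired. Let $Y_i$ be the input of that checkpoint just before the element that caused the firing. By (I2), $\mathcal A(Y_i)<a$. This also holds if level $i$ had just been opened, as $Y_i$ is then empty. Every element of $X_i$ has deadline greater than $t\ge p_i$, so $X_i$ is a subsequence of $Y_i$.

For the last level, (I1) gives $g_n\le t+1$. The integer $g_n$ is a checkpoint of some level $j\le n$. To see this, note that if $K_n$ is empty then $g_n=u_n=g_{n-1}$, and we can repeat the argument, which stops because $K_1$ is never empty. Let $Y_n$ be the current input of this checkpoint. Level $j$ was opened no later than level $n$, and all active deadlines are at least $t+1\ge g_n$. By (I2), $X_n$ is a subsequence of $Y_n$ and $\mathcal A(Y_n)<a$. ∎

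## Proof of Lemma 2

Suppose that there are $h+1$ levels, with $h\ge1$. Put $w_i=m^{h-i}$. We prove by downward induction on $i=h,\dots,1$ that
$$g_i-w_i>\max\{p_i,t\},\tag{1}$$
and that level $i$ processed an element $v_i$, no later than the opening of level $i+1$, with
$$g_i+mw_i\le e_{v_i}<u_i.\tag{2}$$

For $i=h$, inequality (1) is (I1).

Assume (1) for some $i$. The interval $[g_i-w_i,g_i)$ contains a multiple $\kappa$ of $w_i$. Since $\max\{p_i,t\}<\kappa<u_i$, it was a checkpoint when level $i$ was opened. It is smaller than the guard, so it has been deleted. The guard has not changed since level $i+1$ was opened, so the deletion preceded that opening.

A firing did not delete $\kappa$, because $\kappa>p_i$. The passage of time did not delete it, because $\kappa>t$. It was therefore thinned by an element $v_i$ with $e_{v_i}<u_i$ and
$$e_{v_i}\ge\kappa+(m+1)\nu(\kappa)\ge(g_i-w_i)+(m+1)w_i.$$
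This is (2). If $i\ge2$, then (2) and (I1) give
$$g_{i-1}-w_{i-1}=u_i-mw_i>g_i>\max\{p_i,t\}\ge\max\{p_{i-1},t\},$$
which is (1) for $i-1$. The induction is complete.

By (1) and (2), each $v_i$ has deadline greater than $t$ and is therefore active. For $i<h$, the element $v_{i+1}$ was processed by level $i+1$. Hence $t_{v_{i+1}}\ge t_{v_i}$, and (2) gives $e_{v_{i+1}}<u_{i+1}=g_i$. It follows that
$$l_{v_i}-l_{v_{i+1}}\ge e_{v_i}-e_{v_{i+1}}>mw_i=m^{h-i+1}.$$
Also $l_{v_h}\ge e_{v_h}-t>m$. Thus $\lambda_j=l_{v_{h+1-j}}$ is an $m$-cascade of height $h$ in $\Lambda_t$. ∎

## Proof of Lemma 3

Fix a level with pointer $p$ and upper end $u$. Let $z$ be the largest deadline below $u$ among the elements it has processed, or $0$ if there is none.

All checkpoints above $z$ have read the same elements, namely those with deadline at least $u$. They can share one instance. These checkpoints are the integers in $(\max\{z,p,t\},u)$ and possibly the guard, so $O(1)$ integers describe them. When an arrival increases $z$, we thin first. We then copy the shared instance for the surviving checkpoints that leave this group, and feed afterwards.

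Consider a checkpoint $\kappa\le z$ other than the guard. It lies in $(t,z]$, and $z-t\le L$. It has never been the guard, because a guard remains so until it is deleted. It survived thinning by an element with deadline $z$, so
$$0\le z-\kappa<(m+1)\nu(\kappa).$$
For each power $m^j\le L$, at most $m+1$ such checkpoints have $\nu(\kappa)=m^j$. At most one integer in $(t,z]$ has $\nu(\kappa)>L$. Adding the guard and the shared instance gives the bound. ∎

## Proof of Theorem 1

Call a target live if its record is live. A live record was computed on a subsequence of $\mathcal S_t$, so $V_t\le\mathrm{OPT}_t$. In particular, the target above $\Phi$ is not live.

Assume $\mathrm{OPT}_t>0$. If the target $1/c$ were not live, Lemma 1 would give streams with $F(Y_i)\le c\,\mathcal A(Y_i)<1$. They would all have value $0$, forcing $\mathrm{OPT}_t=0$. Hence there is a largest live target $a$, and $V_t\ge a$.

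The next target $(1+\epsilon)a$ is not live. Lemmas 1 and 2 give
$$\mathrm{OPT}_t\le\sum_iF(X_i)\le c\sum_i\mathcal A(Y_i)<c\,(1+D_m(\Lambda_t))(1+\epsilon)a.$$

There are $O(\epsilon^{-1}\log(2c\Phi))$ targets, each with at most $1+\log_mL$ levels. Lemma 3 now gives the bounds on instances and operations.

For randomized $\mathcal A$, draw independent initialization coins and update coins for each stream position. Every level whose first element is at that position uses the former. Every instance fed the element at that position uses the latter, also to produce its output. The coins are discarded once the element has been processed.

A run with nonempty input is then determined by a starting position, an ending position and a deadline cutoff. The cutoff can be taken to be the deadline of one of the $N$ elements. There are at most $N^3$ such runs, and each is an ordinary run of $\mathcal A$ on a fixed input. With probability at least $1-N^3\delta$ all of them are correct, and the argument above applies. ∎

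## Proof of Theorem 2

Use the targets $a=(1+\epsilon)^j$, $j\ge0$, up to the first one above $\Phi$. For target $a$, the base algorithm keeps a set $T$, initially empty, and reports $T$ and $f(T)$. It adds $v$ when $|T|<k$ and $f(T\cup\{v\})-f(T)\ge a/k$. An instance stores at most $k$ elements and makes at most one oracle call per element. Lemmas 2 and 3 give the resource bounds.

Suppose that target $a$ is not live. Let $T_1,\dots,T_n$ be the sets computed on the streams $Y_i$ of Lemma 1. Since $f(T_i)<a$, we have $|T_i|<k$. By submodularity, every element of $Y_i$ has marginal gain below $a/k$ with respect to $T_i$. Hence every active element has gain below $a/k$ with respect to $U=\bigcup_iT_i$. For an optimal active set $O$,
$$\mathrm{OPT}_t\le f(U\cup O)\le\sum_if(T_i)+k\cdot\frac ak<(n+1)a\le(2+D_m(\Lambda_t))\,a.$$

If the target $1$ is not live, then every $f(T_i)$ is $0$. Every active singleton then has value below $1/k$, hence $0$, and so $\mathrm{OPT}_t=0$. Otherwise, apply the displayed bound to the target just above the largest live one. ∎

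## Proof of Lemma 4

For each left endpoint seen, store one element with the shortest interval starting there. Define the *type* of an interval as the largest power of two dividing its left endpoint. There are $O(\log L)$ types, and aligned intervals of one type with different left endpoints are disjoint.

If $k$ stored intervals ever have the same type, return their $k$ elements from then on and store nothing further. Until then, $O(k\log L)$ elements are stored, each taking $O(c\log L)$ bits. Every interval seen contains a stored one, so the stored intervals include a largest disjoint family. Return one element for each interval of that family, up to a total of $k$.

In both cases, the output uses as many intervals as any feasible set. A feasible set has at most $c$ elements per interval, so the ratio is at most $c$. ∎

## Proof of Theorem 3

An *index pair* is a pair $(b,i)$ with $b\in\{0,1\}^m$ and $i\in\{0,\dots,m-1\}$. Its *hidden bit* is $b[i]$. We use the following standard fact.

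**Lemma 5.** *Let $(b,i)$ be uniform, and let $Z$ be a function of $b$ with at most $2^s$ values. The distributions of $(Z,i)$ given $b[i]=0$ and given $b[i]=1$ have total variation distance $d\le\sqrt{2s\ln2/m}$.*

*Proof.* Measure information in nats. By independence of the coordinates of $b$,
$$I(b[i];Z,i)=\frac1m\sum_xI(b[x];Z)\le\frac{I(b;Z)}m\le\frac{s\ln2}m.$$
The left side is the average divergence of the two conditional distributions from their mean. Each is at distance $d/2$ from the mean, so Pinsker's inequality bounds the left side below by $d^2/2$. ∎

Let $\lambda_1,\dots,\lambda_h$ be the given cascade. The hard stream has rounds $j=h,\dots,1$, in this order, followed by one final interval. Round $j$ uses an index pair $(b_j,i_j)$.

**Intervals.** Let $B$ be the least power of two with $B\ge2m$. Since $B\le m^3$ and $m^h\le L$, we have $B^h\le L^3$. Put $C_h=[B^h,2B^h)$.

In round $j$, split $C_j$ into $B$ equal cells, numbered from $0$. For $x=0,\dots,m-1$, present the interval $I_{j,x}$ formed by the cells
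$$0,1,\dots,2x+1-b_j[x].$$
Let $C_{j-1}$ be cell $2i_j+1$. The final interval is $C_0$.

Each $C_j$ has length $B^j$ and starts at a multiple of $B^j$, so all presented intervals are aligned. They are also distinct: lengths differ within a round, and the left endpoints of $C_h,\dots,C_0$ strictly increase.

**Labels.** Each interval $I$ is presented as a *bundle* of elements with a common timestamp and lifespan. The bundle has its own index pairs $(\beta_1,y_1),\dots,(\beta_{c-1},y_{c-1})$. For $q=1,\dots,c-1$, its $q$-th batch consists of the elements
$$(I,\;y_1\cdots y_{q-1}z)\quad\text{with }\beta_q[z]=1.$$
The bundle ends with $(I,\;y_1\cdots y_{c-1}0)$. For $c=1$ it is a single element.

If all hidden bits of a bundle are $0$, no label in it is a prefix of another. If they are all $1$, it contains a chain of $c$ labels.

**Schedule.** Put $P_h=L$ and $P_{j-1}=P_j+i_jm^{j-1}$. The bundle of $I_{j,x}$ has lifespan $\lambda_j$ and deadline
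$$P_j+(x+1)m^{j-1}.$$
These determine its timestamp, which is positive. The bundle of $C_0$ arrives last, at time $P_0$, with any lifespan in $\Lambda$. We query at time $P_0$.

The last timestamp of round $j$ is
$$P_j+m^j-\lambda_j\le P_j-\lambda_{j-1}\le P_{j-1}-\lambda_{j-1},$$
by the cascade condition. For $j\ge2$, all timestamps of round $j-1$ exceed the right side. For $j=1$, the right side is $P_0$. The rounds therefore occur in the stated order.

Since $0\le P_0-P_{j-1}<m^{j-1}$, the bundle of $I_{j,x}$ is active at time $P_0$ exactly when $x\ge i_j$.

**Two Distributions.** In the distribution No, all index pairs are independent, and each is uniform subject to its hidden bit being $0$. Every active interval of round $j$ then contains $C_{j-1}$, and hence $C_0$. A feasible set can use only one interval and only one of its labels, so $\mathrm{OPT}_{P_0}=1$.

The distribution Yes changes the required hidden bit to $1$ for

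- the $h$ pairs of the rounds;
- the $(c-1)(h+1)$ pairs in the bundles of $I_{h,i_h},\dots,I_{1,i_1},C_0$.

Now $I_{j,i_j}$ is disjoint from $C_{j-1}$, which contains all later intervals. These $h+1\le k$ intervals are therefore active and pairwise disjoint, and each carries a chain of $c$ labels. So $\mathrm{OPT}_{P_0}\ge c(h+1)$.

An algorithm with ratio below $c(h+1)$ reports a value greater than $1$ with probability at least $2/3$ under Yes, and at most $1/3$ under No.

**Hybrids.** Suppose that the algorithm uses $s$ bits. Move from No to Yes by changing one required hidden bit at a time, first for the rounds and then for the bundles. This takes fewer than $c(h+1)$ steps.

Consider one step, and let $(b,i)$ be the pair being changed. For a bundle step, first fix the round pairs, which determine the bundle concerned. Fix all other pairs and the algorithm's random tape. These fixed variables have the same distribution before and after the step. Given them, $(b,i)$ is uniform subject to its required hidden bit.

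Cut the stream after the round or batch that encodes $b$. The time of the cut is fixed. The stream before it depends only on $b$, while the stream after it and the query time depend only on $i$. The answer is thus a function of $(Z,i)$, where $Z$ is the memory state at the cut. By Lemma 5, the step changes the probability of reporting a value greater than $1$ by at most $\sqrt{2s\ln2/m}$.

Summing over the steps gives
$$\frac13\le c(h+1)\sqrt{\frac{2s\ln2}{m}}.$$
Since $18\ln2<13$, we conclude that $s\ge m/(13c^2(h+1)^2)$. ∎
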